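# Stochastic Message Passing Is Polynomially Complete for Finite-Range Proximities on Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph neural networks (GNNs) with random node features are permutation-equivariant in distribution, and they can store some pairwise proximities in short node representations. We ask how much they lose against transductive embeddings, which may use node identities, the whole graph and unlimited computation. We show that the loss is polynomial. Consider any proximity determined by neighborhoods of radius $\ell$, with features from a finite set. Suppose that some method encodes it with $b$ bits per node on all graphs of maximum degree $\Delta$. Then one stochastic GNN of depth $O(\ell^2\log\Delta)$ encodes it on all these graphs with $O(b^3)$ bits per node, twice the additive error, and the same constant success probability per pair. The network is independent of the number of nodes. Its update functions and hidden width are unrestricted. For fixed $\ell$, any depth $L\ge5\ell$ suffices with $O(b^3\Delta^{O(1/L)})$ bits. We construct proximities for which a factor $\Delta^{\Omega(1/L)}$ is needed, so the logarithmic depth is optimal in general. For finite-range proximities with bounded-norm inner-product factorizations, a linear filter of Gaussian noise suffices, at a larger depth that is still independent of the number of nodes.

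## 1 Introduction

Link prediction, recommendation and retrieval often follow the same plan: compute one short representation per node, then score a pair from its two representations. Transductive methods, such as matrix factorization, fit the representations to one graph and may use all of it. A message-passing GNN applies a single local rule at every node of every graph. This makes it permutation-equivariant and lets it run on unseen graphs of any size.

Zhang et al. [1] showed that deterministic equivariant representations cannot preserve any nontrivial walk-based proximity. Their remedy, Stochastic Message Passing (SMP), propagates Gaussian noise through the graph. They proved that linear SMP preserves one particular proximity in low dimension. They also proved that nonlinear SMP preserves every finite-length walk-based proximity, but that proof stores an entire neighborhood in each representation.

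This leaves open whether equivariance and proximity-awareness are compatible when representations must be short. *If some embedding method preserves a proximity with short representations, can stochastic message passing do so as well?*

Two simple constructions give partial answers. A node can list its $\ell$-neighborhood, but this takes about $\Delta^\ell$ entries, however short the best embedding is. Alternatively, the network can cut the graph into clusters and run the best embedding in each. Standard decompositions [2], [3] do this at depth $O(\ell\log N)$, so the network must grow with the number of nodes $N$.

We avoid both costs by showing that a short embedding forces a hidden structure. Either the pairs with significant proximity can be clustered by a rule of size-independent radius, or they can be assembled into a finite graph that defeats every short embedding. Our contributions are as follows. All concern finite-range proximities and the worst case over graphs of maximum degree $\Delta$.

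- We prove that any $b$-bit embedding can be replaced by a stochastic GNN of depth $O(\ell^2\log\Delta)$ with $O(b^3)$ output bits and twice the error (Theorem 3). The main tool is a dichotomy for locally defined relations (Theorem 2).
- We prove that the dependence of the depth on $\log\Delta$ is optimal. At smaller depth the gap in representation length can be exponential (Theorem 1).
- We prove that linear propagation of the noise suffices whenever the proximity has bounded-norm inner-product factorizations (Theorem 4).

These are results on expressive power. They bound depth and output length, and make no claim about hidden width or training.

Section 2 reviews related work. Section 3 gives the model and the limits of shallow networks. Section 4 constructs the networks, and Section 5 concludes. The appendix proves Theorem 1.

## 2 Related Work

Random features and identifiers let GNNs simulate distributed algorithms [4], [5] and make them universal on graphs of bounded size [6], [7]. Srinivasan and Ribeiro [8] relate positional embeddings to structural representations, without bounds on depth or length. Nerem et al. [9] study approximation of graph invariants uniformly over graph sizes. For link prediction, short representations are known for particular statistics, such as neighborhood overlaps [10], [11]. To our knowledge, no earlier result compares local equivariant encoders with arbitrary encoders for every finite-range proximity.

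Our embeddings are the *sketches* of the graph labeling literature [12], [13], where the encoder sees the whole graph. Esperet, Harms and Kupavskii [13] used counting to show that adjacency sketches for monotone classes need length linear in the arboricity. Lemma 1 is a version of this counting principle for graph lifts. Naor and Pekel [14] give adjacency sketches for bounded degree that can be computed distributively.

Theorem 2 must turn a distribution of neighborhoods into a finite graph. This is impossible in general, even approximately, since the Aldous–Lyons conjecture is false [15]. We therefore realize only a sparse, tree-like sample of the pairs. Two ideas from measured group theory suggested this step: strongly nonamenable graphs contain invariant forests of large degree [16], [17], and treeable structures have finite approximations [18]. We use neither as a black box. Our lower bound uses counting quasimorphisms in the style of Brooks [19].

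## 3 Node Embeddings and Analyses

Let $\mathcal G_\Delta$ be the class of finite simple graphs of maximum degree at most $\Delta\ge2$, whose nodes and edges carry features from a fixed finite set. Isomorphisms preserve features. We write $B_r(u)$ for the subgraph induced by the nodes within distance $r$ of $u$, rooted at $u$. It has at most $\Delta^{r+1}$ nodes. The symbol $\log$ denotes base 2.

**Definition 1 (Finite-range proximity).** A proximity assigns a real number $S_G(u,v)$ to each ordered pair of nodes of each $G\in\mathcal G_\Delta$. It has *range* $\ell\ge1$ if $S_G(u,v)=0$ whenever $\operatorname{dist}(u,v)>\ell$, and otherwise $S_G(u,v)$ depends only on the isomorphism type of $(B_\ell(u),v)$.

Every isomorphism-invariant walk-based proximity of length $\ell$ in the sense of [1] has range $\ell$, after subtracting its value on the empty set of walks. If walks are weighted by degrees, range $\ell+1$ suffices. The definition also covers any score computed from a bounded-radius subgraph around a nearby pair.

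**Definition 2 (Embedding).** Let $b\ge1$. A *$(b,\epsilon,\delta)$-embedding* of $S$ consists of one decoder $\mathcal F_{\rm de}$ and, for each $G\in\mathcal G_\Delta$, a random map $z:V(G)\to\{0,1\}^b$ such that
$$\Pr\big(|\mathcal F_{\rm de}(z_u,z_v)-S_G(u,v)|\le\epsilon\big)\ge1-\delta\qquad\text{for all }u,v.$$

The law of $z$ may depend on $G$ in any way. It need not be local, equivariant or efficiently computable. Real vectors stored at finite precision are included.

**Definition 3 (Stochastic GNN).** Give the nodes independent standard Gaussian vectors of a fixed dimension. In a *stochastic GNN of depth $L$*, the output $z_u$ is a fixed measurable function of the isomorphism type of $B_L(u)$, decorated with these vectors.

Every $L$-layer SMP network has this form. Conversely, the noise almost surely gives distinct identifiers. Hence $L+1$ message-passing layers with unrestricted message and update functions can collect $B_L(u)$ and evaluate any such function [4]. Permuting the graph and the noise permutes the output, so the law of the output is permutation-equivariant.

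Our basic obstruction concerns lifts. A *$J$-lift* of a graph replaces every node by $J$ copies and every edge by a perfect matching between the corresponding copies. Orientations and labels are inherited.

**Lemma 1.** Let $H_0=(V,E)$ be a finite oriented graph, let $r\ge1$, and let $\chi:\{0,1\}^b\times\{0,1\}^b\to\{0,1\}$. Suppose that every lift $H$ of $H_0$ has a random labeling $z$ for which $\Pr(\chi(z_h,z_{h'})=1)$ is

- at least $2/3$ for every edge $(h,h')$, and
- at most $1/3$ whenever the undirected distance from $h$ to $h'$ exceeds $r$.

Then $|E|<200\,b\,|V|$.

*Proof.* Suppose otherwise, and take a uniformly random $J$-lift. For a fixed labeling $z$, let $X(z)$ count the edges of the lift accepted by $\chi$. Its mean is
$$\bar X(z)=\frac1J\sum_{(h,h')\in E}\ \sum_{i,j\le J}\chi(z_{h,i},z_{h',j}).$$
Reveal the $|E|J$ matching edges one at a time. Each changes the conditional mean by at most 2, so Azuma's inequality gives
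$$\Pr\big(X(z)\ge\bar X(z)+|E|J/6\big)\le e^{-|E|J/288}.$$
There are $2^{b|V|J}$ labelings, and $200/288>\ln2$. Hence some lift satisfies $X(z)<\bar X(z)+|E|J/6$ for every $z$.

Average this inequality over the random labeling of that lift. We have $\mathbb E X\ge2|E|J/3$. Each node has $O(1)$ nodes within distance $r$ as $J\to\infty$, so $\mathbb E\bar X\le(1/3+o(1))|E|J$. This is a contradiction for large $J$. ∎

**Remark 1.** The worst case over $\mathcal G_\Delta$ cannot be replaced by the worst case over an arbitrary subclass. Adjacency in forests has embeddings with $O(1)$ bits [12]. However, a GNN of fixed depth cannot tell forests from $\Delta$-regular graphs of large girth. Lemma 1, applied to such a graph, shows that it needs more than $\Delta/400$ bits.

Even with the worst case taken over all of $\mathcal G_\Delta$, randomness does not fully reconcile the two properties at constant depth.

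**Theorem 1.** Let $q\ge4$ and $L\ge3$ be integers, and put $\Delta=q^{6L+6}$. There are a finite feature set and a $\{0,1\}$-valued proximity $S$ of range 4 such that:

1. $S$ has an $(O(\log q),0,1/3)$-embedding on $\mathcal G_\Delta$;
2. every stochastic GNN of depth at most $L$ that is a $(b',\epsilon,1/3)$-embedding of $S$, with $\epsilon<1/2$, has $b'>q/400$.

The proof is in Appendix A. Fix any polynomial, and choose a constant $q$ so large that $q/400$ exceeds that polynomial evaluated at the length in item 1. Letting $L$ grow shows that depth $\Omega(\log\Delta)$ is necessary to stay within the polynomial. The next section shows that this depth is also sufficient.

## 4 Clustered Stochastic Message Passing

We first prove the dichotomy, then build the general network, and finally give a linear version.

### 4.1 A Dichotomy for Local Relations

Let $P$ be a *relation of range $\ell$*: a set of ordered pairs of distinct nodes whose indicator is a proximity of range $\ell$. Fix a radius $R\ge\ell$.

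**Definition 4 (Views and links).** Choose one representative of each isomorphism type of $B_R(u)$ in $\mathcal G_\Delta$. These finitely many rooted graphs are the *views*. The *core* of a view is its ball of radius $\ell$ around the root.

Suppose that $(u,v)\in P$ in some graph, and that $\alpha:\tau\to B_R(u)$ and $\alpha':\tau'\to B_R(v)$ are any rooted isomorphisms from views. The partial map $\varphi=\alpha'^{-1}\alpha$ defines a *forward link* $e=(\tau,\tau',\varphi)$. Its reverse is $\bar e=(\tau',\tau,\varphi^{-1})$. A *link* is a forward link or the reverse of one.

Given nonnegative weights $\nu_\tau$ on the nodes of each view, the *overlap* of $e$ is
$$\operatorname{ov}_\nu(e)=\sum_{x\in\operatorname{dom}\varphi}\min\{\nu_\tau(x),\nu_{\tau'}(\varphi x)\}.$$

The map of a link is an isomorphism between induced subgraphs. It is defined on every node within distance $R-\ell$ of the root, and it increases the distance to the root by at most $\ell$.

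**Theorem 2.** Let $P$ have range $\ell$, and let $k,T\ge1$ be integers. Put
$$R=\ell(T+1),\qquad\lambda=2\Delta^{(\ell+1)/T},\qquad\eta=\frac1{32\lambda^2(k+2)^2}.$$
At least one of the following holds.

**(a)** There are probability distributions $\nu_\tau$ on the views such that every link has overlap at least $\eta$.

**(b)** There is a nonempty finite oriented graph $H_0$ with at least $k|V(H_0)|$ edges and the following property. For every lift $H$ of $H_0$ there are $G\in\mathcal G_\Delta$ and $\rho:V(H)\to V(G)$ such that $(\rho h,\rho h')\in P$ for every edge $(h,h')$, and $\operatorname{dist}_G(\rho h,\rho h')>\ell$ whenever $\operatorname{dist}_H(h,h')>T$.

*Proof.* Assume that (a) fails. In particular, links exist.

*Step 1: duality.* Write $|\nu_\tau|$ for the total weight of $\nu_\tau$. Maximizing $\min_e\operatorname{ov}_\nu(e)$ subject to $\nu\ge0$ and $|\nu_\tau|\le1$ is a finite linear program. Adding weight never lowers an overlap, so its value $\eta^*$ is less than $\eta$. By duality there are a probability distribution $\mu$ on links and numbers $p_\tau\ge0$, with $\sum_\tau p_\tau=\eta^*$, such that
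$$\sum_e\mu_e\operatorname{ov}_\nu(e)\le\sum_\tau p_\tau|\nu_\tau|\qquad\text{for all }\nu\ge0.$$
A link and its reverse have the same overlap, so we may assume $\mu_e=\mu_{\bar e}$. Let $\mu_\tau$ be the total mass of the links that start at $\tau$. Define a probability distribution on views by $\pi_\tau=(p_\tau+\eta\mu_\tau)/(\eta^*+\eta)$. Then
$$\mu_\tau\le2\pi_\tau,\qquad\sum_e\mu_e\operatorname{ov}_\nu(e)\le2\eta\sum_\tau\pi_\tau|\nu_\tau|.\tag{1}$$
Discard the views with $\pi_\tau=0$. No link of positive mass touches them.

Consider real functions $f_\tau(x)$ of a view and one of its nodes, with inner product $\langle f,g\rangle=\sum_\tau\pi_\tau\sum_xf_\tau(x)g_\tau(x)$. Define
$$(Qf)_\tau(x)=\sum_{e=(\tau,\tau',\varphi):\ x\in\operatorname{dom}\varphi}\frac{\mu_e}{\pi_\tau}\,f_{\tau'}(\varphi x).$$
The operator $Q$ is self-adjoint because $\mu_e=\mu_{\bar e}$. For real $s,t$ we have $|st|\le\min(s^2,t^2)^{1/2}(s^2+t^2)^{1/2}$. Cauchy–Schwarz and (1), with $\nu=f^2$, therefore give
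$$|\langle f,Qf\rangle|\le\big(2\eta\|f\|^2\big)^{1/2}\big(4\|f\|^2\big)^{1/2}.$$
With $D=2k+4$, we conclude that
$$\|Q\|\le\sqrt{8\eta}=\frac1{\lambda D}.\tag{2}$$

*Step 2: a sparse graph of views.* Take $n$ vertices, where $n$ is large. Give each vertex $h$ an independent view $\tau_h$ with law $\pi$. Each unordered pair of vertices then independently receives at most one edge. For a link $e$ from $\tau_h$ to $\tau_{h'}$, the pair is joined by an edge carrying $e$ from $h$ to $h'$, and $\bar e$ from $h'$ to $h$, with probability
$$\frac{D\mu_e}{n\,\pi_{\tau_h}\pi_{\tau_{h'}}}.$$
The expected number of edges is $D(n-1)/2=(k+2)(n-1)$. The expected number of cycles of length at most $2T$ is $O(1)$ as $n\to\infty$.

A walk *transports* nodes of its first view to its last view, by composing the partial maps on its edges. Call a walk *returning* if it transports some core node to a core node. Let $g$ be the indicator of core nodes, so that $\|g\|^2\le\Delta^{\ell+1}\le\lambda^T$.

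Sum over the vertices of a path, their views, its links and the transported node. By (2), the expected number of returning paths of length $t$ is at most
$$nD^t\langle g,Q^tg\rangle\le n\lambda^{T-t}.$$
Since $\lambda\ge2$, the sum over $t>T$ is at most $n$.

Delete one edge from each cycle of length at most $2T$, and one from each returning path with length in $(T,2T]$. In expectation, at least $(k+2)(n-1)-n-O(1)\ge kn$ edges remain. Fix an outcome $H_0$ with at least $kn$ edges, and orient each edge so that it carries a forward link.

Every lift $H$ of $H_0$ also has girth greater than $2T$ and no returning path with length in $(T,2T]$. Indeed, a non-backtracking walk of length at most $2T$ in $H$ projects to a path in $H_0$ with the same links. Two consequences will be used.

- **(F1)** Between two vertices of $H$ there is at most one path of length at most $T$. Every core node is transported along the whole of such a path, because after $i$ steps it is within distance $\ell(i+1)$ of the root.
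- **(F2)** If a walk of length at most $2T$ transports a core node $x$ to a core node $x'$, then so does a path of length at most $T$ with the same ends. To see this, remove backtracks. This preserves the transport and leaves a returning path of length at most $2T$, hence at most $T$.

*Step 3: gluing the cores.* Let $C_h$ be the core of $\tau_h$. For $x\in C_h$ and $x'\in C_{h'}$, write $(h,x)\sim(h',x')$ if a path of length at most $T$, possibly 0, transports $x$ to $x'$. By (F2) this is an equivalence relation. The nodes of $G$ are its classes $[h,x]$. For each edge $xy$ of each $C_h$, join $[h,x]$ to $[h,y]$. Nodes and edges keep their features.

The map $x\mapsto[h,x]$ is injective, since the only path from $h$ to itself is trivial. Suppose that $[h,x]=[h',x']$ and $[h,y]=[h',y']$. By (F1), the same path transports $x$ to $x'$ and $y$ to $y'$. So $xy$ is an edge exactly when $x'y'$ is, and the features agree. Thus $G$ is well defined, and each $C_h$ embeds in it as an induced subgraph.

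Now fix $(h,x)$. Any neighbor of $[h,x]$ has the form $[h',y']$, where $(h',x')\sim(h,x)$ and $x'y'$ is an edge of $C_{h'}$. By (F1), the short path from $h'$ to $h$ transports $y'$ to a neighbor $y$ of $x$ in $\tau_h$. If two neighbors of $[h,x]$ yield the same $y$, then concatenating their paths and applying (F2) shows that they coincide. Hence $G\in\mathcal G_\Delta$.

If moreover $x$ is within distance $\ell-1$ of the root, then $y\in C_h$, and the neighbor is $[h,y]$. Let $\rho h$ be the class of the root of $C_h$. It follows that $B_\ell(\rho h)$ is exactly the embedded copy of $C_h$.

*Step 4: the required pairs.* Let $(h,h')$ be an edge with forward link $(\tau,\tau',\varphi)$, and let $o'$ be the root of $\tau'$. Then $\rho h'=[h,\varphi^{-1}o']$. So $(B_\ell(\rho h),\rho h')$ has the isomorphism type of a pair in $P$, and $(\rho h,\rho h')\in P$.

Finally, if $\operatorname{dist}_G(\rho h,\rho h')\le\ell$, then $\rho h'=[h,x]$ for some $x$. This forces $\operatorname{dist}_H(h,h')\le T$, which completes the proof of (b). ∎

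**Corollary 1.** Suppose that $S$ has range $\ell$ and a $(b,\epsilon,1/3)$-embedding. Let $P$ consist of the pairs of distinct nodes with $|S|>2\epsilon$. Then, for every $T\ge1$, alternative (a) holds with $k=200b$, and thus with $\eta=\Omega(\lambda^{-2}b^{-2})$.

*Proof.* Suppose that (b) holds. Label each vertex $h$ of a lift by the representation of $\rho h$, and let $\chi$ accept when $|\mathcal F_{\rm de}|>\epsilon$. Edges are accepted with probability at least $2/3$. Pairs at distance greater than $T$ have $S=0$, so they are accepted with probability at most $1/3$. This contradicts Lemma 1. ∎

### 4.2 The General Network

Each node uses the weights $\nu$ to select a nearby center. Each center runs the given embedding on its own neighborhood. Corollary 1 ensures that pairs with significant proximity often select the same center.

**Theorem 3.** Suppose that a proximity $S$ of range $\ell$ has a $(b,\epsilon,1/3)$-embedding on $\mathcal G_\Delta$. For every integer $T\ge1$ and every $\delta\in(0,1/2)$, there is a stochastic GNN of depth $\ell(2T+3)$ that is a $(b',2\epsilon,\delta)$-embedding of $S$ on $\mathcal G_\Delta$, where
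$$b'=O\big(b^3\,\Delta^{3(\ell+1)/T}\log^2(1/\delta)\big).$$
The implied constant is absolute. In particular, depth $O(\ell^2\log\Delta)$ suffices for $b'=O(b^3\log^2(1/\delta))$.

*Proof.* Taking the median of $O(\log(1/\delta))$ independent copies gives an embedding with error $\epsilon$, failure probability $\delta/3$, and $O(b\log(1/\delta))$ bits. Take $R,\lambda,\eta,\nu$ from Corollary 1, and put $J=\lceil(2/\eta)\ln(3/\delta)\rceil$.

Independent coordinates of the noise give each node $x$ an identifier, a seed, standard exponential variables $\xi_{x,1},\dots,\xi_{x,J}$, and a uniform tag of $\lceil\log(3J/\delta)\rceil$ bits. The network works as follows.

1. Node $u$ chooses the isomorphism from its view onto $B_R(u)$ that is lexicographically first in the identifiers. This turns $\nu_\tau$ into a distribution $\nu_u$ on $B_R(u)$.
2. For each $j\le J$, it selects the center $c_j(u)=\arg\min_x\xi_{x,j}/\nu_u(x)$.
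3. Each node $x$ orders $B_{R+\ell}(x)$ by identifier and uses its seed to sample the amplified embedding on this graph. Let $z^x_u$ be the resulting representation of $u\in B_R(x)$.
4. For each $j$, node $u$ outputs the tag of $c_j(u)$ together with $z_u^{c_j(u)}$.

The decoder finds the first $j$ at which the two tags agree, and applies the amplified decoder there. If there is no such $j$, it returns 0.

The output at $u$ depends only on the decorated ball of radius $2R+\ell=\ell(2T+3)$. Its length is
$$J\cdot O\big(b\log(1/\delta)+\log(J/\delta)\big)=O\big(\lambda^3b^3\log^2(1/\delta)\big).$$

To prove correctness, condition on the identifiers. A standard computation for exponential races [20] shows that, for $x$ in the support of both $\nu_u$ and $\nu_v$,
$$\Pr\big(c_j(u)=c_j(v)=x\big)=\Big(\sum_y\max\Big\{\frac{\nu_u(y)}{\nu_u(x)},\frac{\nu_v(y)}{\nu_v(x)}\Big\}\Big)^{-1}\ge\frac12\min\{\nu_u(x),\nu_v(x)\}.$$
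Every choice of isomorphisms in step 1 gives a link. So a pair with $|S|>2\epsilon$ shares its $j$-th center with probability at least $\eta/2$. This also holds, trivially, when $u=v$.

For a fixed pair, each of the following events has probability at most $\delta/3$.

- The pair has $|S|>2\epsilon$, but $c_j(u)\ne c_j(v)$ for all $j$.
- For some $j$, the centers differ but their tags agree.
- The embedding sampled at the first shared center has error greater than $\epsilon$.

For the last event, note that the seeds are independent of the choice of centers. Also, if $u,v\in B_R(x)$, then $S(u,v)$ has the same value in $B_{R+\ell}(x)$ as in $G$.

Outside these events, the decoder either estimates $S(u,v)$ within $\epsilon$, or returns 0 for a pair with $|S|\le2\epsilon$. The final assertion follows with $T=\lceil(\ell+1)\log\Delta\rceil$. ∎

**Remark 2.** Fix $\ell\ge4$ and $\delta=1/3$. At depth $L\ge5\ell$, Theorem 3 gives $O(b^3\Delta^{O(1/L)})$ bits, for any finite feature set. Theorem 1 gives proximities with $b=O(\log\Delta/L)$ that need $\Omega(\Delta^{1/(6L+6)})$ bits. The exponent $\Theta(1/L)$ is therefore optimal.

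### 4.3 A Linear Version

The experiments in [1] found that linear propagation of the noise was usually sufficient. The next theorem gives a general form of this observation. The propagation weights are now allowed to depend on the isomorphism types of bounded neighborhoods.

**Theorem 4.** Let $S$ have range $\ell$, and let $\epsilon\in(0,1]$ and $\delta\in(0,1/2)$. Suppose that every $G\in\mathcal G_\Delta$ admits vectors $x_u,y_u$ of norm at most 1, in any dimension, with $|\langle x_u,y_v\rangle-S_G(u,v)|\le\epsilon$ for all $u,v$. Then there is a linear network $\mathbf Z=\Theta\mathbf E$ with the following properties.

1. $\mathbf E$ is a standard Gaussian matrix with three rows per node and $d=O(\epsilon^{-10}\log(1/\delta))$ columns.
2. $\Theta$ is deterministic and permutation-equivariant. Its rows at $u$ are supported on, and determined by, a ball around $u$ whose radius depends only on $\Delta,\ell,\epsilon$.
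3. A fixed decoder recovers $S_G(u,v)$ from the rows of $\mathbf Z$ at $u$ and $v$, within $4\epsilon$, with probability at least $1-\delta$.

*Proof.* Pad the $x_u$ to unit length in one new coordinate, and the $y_u$ in another. Their signs against $O(\epsilon^{-2})$ random hyperplanes estimate the angles between them [21]. This gives an $(O(\epsilon^{-2}),2\epsilon,1/3)$-embedding.

Apply Corollary 1 with $T=\lceil(\ell+1)\log\Delta\rceil$. It gives weights with overlap at least $\eta=\Omega(\epsilon^4)$ on pairs with $|S|>4\epsilon$. Average each $\nu_\tau$ over the rooted automorphisms of $\tau$. Overlap is concave, and links are closed under composition with automorphisms, so the bound survives. Now $\nu_u$ is defined without using noise.

For each node $w$, take the assumed vectors on a fixed representative of $B_{R+\ell}(w)$, together with one fixed unit vector $o$. Form the Gram matrix of the triples $(o,x_u,y_u)$, indexed by $B_R(w)\times\{0,1,2\}$, and average it over all rooted isomorphisms to the representative. Call the result $\Gamma^w$. It is positive semidefinite, its diagonal is at most 1, and
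$$\Gamma^w(u0,v0)=1,\qquad|\Gamma^w(u1,v2)-S_G(u,v)|\le\epsilon.$$
Define
$$K(ui,vj)=\sum_w\sqrt{\nu_u(w)\nu_v(w)}\ \Gamma^w(ui,vj),\qquad\kappa=K(u0,v0).$$
The matrix $K$ is equivariant, locally determined and positive semidefinite. Its entries have absolute value at most 1 and vanish beyond distance $2R$. Hence $\|K\|\le\Lambda:=3\Delta^{2R+1}$. Moreover $|K(u1,v2)-\kappa S|\le\kappa\epsilon$, and $\kappa\ge\eta$ whenever $|S|>4\epsilon$.

Put $\gamma=\eta\epsilon/8$. Choose a polynomial $p$ with $|p(t)^2-t|\le\gamma/2$ on $[0,\Lambda]$, and set $\Theta=p(K)$. By Gaussian concentration, $d=O(\gamma^{-2}\log(1/\delta))$ ensures that, with probability at least $1-\delta$, the numbers
$$\hat\kappa=\langle\mathbf Z_{u0},\mathbf Z_{v0}\rangle/d,\qquad\hat a=\langle\mathbf Z_{u1},\mathbf Z_{v2}\rangle/d$$
are within $\gamma$ of $\kappa$ and $K(u1,v2)$, respectively.

If $\hat\kappa<\eta/2$, return 0. In this case $\kappa<\eta$, so the error is at most $4\epsilon$. Otherwise return $\hat a/\hat\kappa$. Since $|S|\le2$, we have $|\hat a-\hat\kappa S|\le\hat\kappa\epsilon+4\gamma$, so the error is at most $2\epsilon$. ∎

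The degree of $p$ can be very large. Theorem 4 therefore gives depth independent of $N$, but not the logarithmic depth of Theorem 3.

## 5 Conclusion

For finite-range proximities on graphs of maximum degree $\Delta$, requiring a local and equivariant encoder costs only a polynomial increase in worst-case representation length and a doubling of the error. For fixed range, depth $O(\log\Delta)$ is sufficient, and it is sometimes necessary. We do not know whether the exponent 3 can be lowered to 1, for which proximities the hidden width can also be kept small, or whether linear networks attain the optimal depth.

## Appendix A: Proof of Theorem 1

The proximity will be adjacency among nodes that pass certain local checks. Any dense set of such nodes would solve an unsatisfiable parity problem, so a short embedding exists. A network of depth $L$, however, never sees enough of the parity problem to exploit it.

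### A.1 Words and Directions

Put $s=\lceil8\log q\rceil$, $m=3L+2$ and $M=2m+1$. Call the elements of $\{1,\dots,q\}$ *colors*, and the four unit vectors of $\mathbb Z^2$ *directions*.

Choose a direction $\psi(t,t')=-\psi(t',t)$ for each pair of distinct colors so that the following holds:

$(\ast)$ For any disjoint sets $A,A'$ of $s$ colors each, $\psi$ takes all four values on $A\times A'$.

A uniformly random choice fails with probability at most $4q^{2s}(3/4)^{s^2}<1$, so such a $\psi$ exists.

A *word* is a sequence of colors in which consecutive letters differ. Define $c(t_1\cdots t_n)=\sum_{i<n}\psi(t_i,t_{i+1})$, which is 0 for $n\le1$. Reversing a word negates $c$.

Let $w''$ be obtained by concatenating $w$ and $w'$ and cancelling equal letters at the junction. The contributions of the cancelled parts sum to zero, and at most three junction terms remain. Hence
$$\|c(w'')-c(w)-c(w')\|_\infty\le3.\tag{3}$$

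Let $Z$ be the boundary cycle of the lattice square $[-m,m]^2$. The *parity rule* requires equal bits at consecutive positions of $Z$, except across one fixed edge, where the bits must differ. It cannot be satisfied on all of $Z$. On a proper subpath it can be satisfied, and any solution on a smaller subpath extends.

### A.2 The Proximity

Features mark each node as a *terminal* or a *cell*. A cell has a bit and a position in $[-M,M]^2\cap\mathbb Z^2$. Edges between terminals carry colors. Edges between a terminal and a cell carry nonempty words of length at most $M$. The checks below ignore edges with any other kind of feature.

For a cell $x$ and a direction $d$, let $x+d$ denote the unique neighboring cell whose position is that of $x$ plus $d$, if there is exactly one. A cell $x$ is *sound* if:

- all four cells $x+d$ exist;
- for perpendicular $d,d'$, the cells $(x+d)+d'$ and $(x+d')+d$ exist and coincide;
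- $x$ and $x+d$ obey the parity rule whenever their positions are consecutive on $Z$.

A terminal $v$ is *good* if:

- **(G1)** For each color $t$, it has exactly one $t$-edge. Call the other end $v\cdot t$.
- **(G2)** For each nonempty word $w$ of length at most $M$, it has exactly one $w$-edge. The other end $g(v,w)$ is a sound cell at position $c(w)$.
- **(G3)** If $w$ ends in $t_0$ and $wt$ is a word of length at most $M$, then every $wt$-edge at $v\cdot t$ ends in $g(v,w)+\psi(t_0,t)$.

Set $S(u,v)=1$ if $u$ and $v$ are good terminals joined by a colored edge, and $S(u,v)=0$ otherwise. Goodness is determined by the ball of radius 3, so $S$ has range 4.

### A.3 A Short Embedding

In any input graph, the pairs with $S=1$ form a properly edge-colored graph $Y$. Delete its edges by the following rules for as long as possible, giving priority to the first.

1. If a node has between 1 and $s$ remaining edges, delete them and charge them to that node.
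2. Suppose that a $t$-edge at $v$ and a direction $d$ are such that no other remaining edge at $v$ has a color $t'$ with $\psi(t,t')=d$. Delete that edge and charge it to $(v,d)$.

No pair $(v,d)$ is charged $s$ times. Otherwise, at the $s$-th charge, $v$ has at least $s$ other remaining edges. Their colors and those of the $s$ charged edges would violate $(\ast)$. Thus at most $5s$ edges are charged to each node in total.

We claim that every edge is deleted. Suppose that an edge of color $t_1$ remains, with an end $v_1$. Put $x=g(v_1,t_1)$, a cell at position 0. Since rule 2 no longer applies, for any directions $d_1,\dots,d_j$ we can continue from $v_1$ along remaining edges with colors satisfying $\psi(t_i,t_{i+1})=d_i$. By (G2) and (G3), the cell $x+d_1+\dots+d_j$ exists and is sound whenever $j\le M-1=2m$.

For $|i|,|j|\le m$, let $x_{i,j}$ be reached from $x$ by moving horizontally to $(i,0)$ and then vertically to $(i,j)$. These cells are sound. Because squares close at sound cells, induction on $|j|$ gives $x_{i,j}+(1,0)=x_{i+1,j}$ for $-m\le i<m$. So these cells form a grid, and their bits satisfy the parity rule on all of $Z$. This is impossible, which proves the claim.

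Orient each edge of $Y$ away from the node charged for it. All out-degrees are at most $5s$. We can now use the standard sketch for sparse graphs [12]. Hash the nodes independently to $30s$ values. Each node stores its own hash and the indicator vector of the hashes of its out-neighbors. The decoder returns 1 if either hash appears in the other node's vector.

Pairs with $S=1$ are always accepted. Other pairs are accepted with probability at most $10s/30s=1/3$. This uses $O(\log q)$ bits and proves item 1.

### A.4 Shallow Networks Need Long Representations

Let $H_0$ be a $q$-regular graph of girth greater than $4ML$, properly edge-colored with $q$ colors. Such graphs exist because the free product of $q$ groups of order two is residually finite. Let $H$ be any lift of $H_0$. It has the same properties.

Build a graph whose terminals and colored edges are those of $H$. For each $a\in V(H)$, add a grid of cells $(a,p)$, with $p\in[-M,M]^2\cap\mathbb Z^2$. For each nonempty word $w$ of length at most $M$, follow $w$ from $a$, and join the terminal reached to $(a,c(w))$ by a $w$-edge. All degrees are at most $q+2q^M\le q^{M+1}=\Delta$.

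For an assignment $\beta$ of bits to the cells, call this graph $G(\beta)$. Every terminal satisfies all conditions for goodness, except possibly the parity rule on cells within distance 2 of it.

*Each terminal sees only a small part of each grid.* Say that $a$ *owns* itself and the cells of its grid. Adjacent nodes have owners within distance $M$ in $H$.

Fix $a$. The ball of radius $ML+1$ around $a$ in $H$ is a tree. For $a'$ in this tree, let $w_{a'}$ be the word of the path from $a$ to $a'$, and define
$$\Phi_a(a')=c(w_{a'}),\qquad\Phi_a(a',p)=c(w_{a'})+p.$$
Where it is defined, $\Phi_a$ changes in maximum norm by at most 1 along colored edges and grid edges. By (3) and the girth assumption, it changes by at most 3 along word edges.

Suppose that a cell $(a,p)$ is within distance $L$ of a terminal $u$. Every node on a shortest path between them has its owner within distance $ML$ of $a$. Since $\Phi_a(a,p)=p$, we get
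$$\operatorname{dist}_H(a,u)\le ML,\qquad\|p-\Phi_a(u)\|_\infty\le3L.\tag{4}$$

*Choosing bits for each terminal.* For $u$ in the tree around $a$, let
$$I_{a,u}=\{p\in Z:\|p-\Phi_a(u)\|_\infty\le3L+1\}.$$
An axis-parallel box with sides shorter than $2m$ meets $Z$ in a proper subpath or not at all. This applies to each $I_{a,u}$, and to the intersection of any two of them.

Proceed outward from $a$ along the tree. At each $u$, choose bits on $I_{a,u}$ that satisfy the parity rule and agree with the parent's choice on the intersection. Let $\beta^u$ collect these choices over all $a$, with all other bits set to 0.

By (4), $u$ is good in $G(\beta^u)$. Now let $u,v$ be adjacent in $H$. Again by (4), every cell $(a,p)$ in $B_L(v)$ with $p\in Z$ has $p\in I_{a,u}\cap I_{a,v}$. So $\beta^u$ and $\beta^v$ agree on $B_L(v)$. Since $L\ge3$, the terminal $v$ is also good in $G(\beta^u)$.

*Applying Lemma 1.* Take a network as in item 2. Sample noise once for all nodes, and let $z_u$ be the network's output at $u$ in $G(\beta^u)$. Let $\chi$ accept when the decoder returns more than $1/2$.

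If $u,v$ are adjacent in $H$, then $z_u$ and $z_v$ are both outputs of the network on the single graph $G(\beta^u)$. There $S(u,v)=1$, so the pair is accepted with probability at least $2/3$.

If $\operatorname{dist}_H(u,v)>2ML$, then $B_L(u)$ and $B_L(v)$ are disjoint. So $(z_u,z_v)$ has the law of the outputs at $u\in G(\beta^u)$ and $v\in G(\beta^v)$ in the disjoint union of these two graphs. There $S=0$, so the pair is accepted with probability at most $1/3$.

This holds for every lift of $H_0$, with any orientation of its edges. Lemma 1 gives $q/2<200b'$, which proves item 2. ∎
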